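# Optimal identification of non-linear additive autoregressive models without mixing or sparsity

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how strong a lag must be to be identified in a non-linear additive vector autoregression. The number of lags may be a third of the length of the series, the number of series may be polynomial in the sample size $n$, and every lag may be active. We assume that the components have $\beta\ge2$ derivatives with summable bounds, that the innovations are independent over time and across series with smooth, positive, light-tailed densities, and that the observed path is not too large. Stationarity, mixing, sparsity and restricted eigenvalue conditions are not assumed. With high probability, a polynomial time rule selects no irrelevant lag and finds every lag whose component differs from a constant, in $L_2$ on a fixed interval, by a sufficient multiple of $\{\log(n)/n^2\}^{\beta/(4\beta+1)}$. When the number of candidates is at least a power of $n$, no rule can improve on this order. The main step shows that ignorance of all the other components perturbs a spline estimate by only $n^{-1/2}$, up to a power of the bound on the components and the path.

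*Keywords*: Additive model; Lag selection; Minimax rate; Non-linear time series; Oracle property; Splines

## 1. Introduction

Before a non-linear autoregression can be interpreted, one must decide which lags belong in it. Fully nonparametric criteria (Tjøstheim and Auestad, 1994; Tschernig and Yang, 2000) rely on multivariate smoothing and can handle only a few lags. The additive model (Stone, 1985; Chen and Tsay, 1993) needs only univariate smoothing, and Huang and Yang (2004) proved that splines combined with the Bayes information criterion (BIC) select its lags consistently. Their theorem concerns a fixed model, a fixed list of candidates and a stationary, strongly mixing series whose joint density is bounded below on a box. It leaves open how weak an identifiable lag can be, and whether additivity still defeats the curse of dimensionality when the list is long.

Later work treats parts of this question. Following Linton (1997), Wang and Yang (2007) showed that one component can be estimated as well as by an oracle who knows the others. Their remainder is $o_P(n^{-2/5})$ in the supremum norm, for a fixed number of lags under geometric mixing. Gregory *et al.* (2016) obtained an oracle property in high dimensions, for independent data under sparsity and compatibility conditions. Sparse additive vector autoregressions were studied by Zhou and Raskutti (2018), under mixing, and by Yang *et al.* (2018). Sharp boundaries for detecting and selecting additive components are known in the Gaussian white noise model, where the components do not interfere with each other (Gayraud and Ingster, 2012; Butucea and Stepanova, 2017).

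In an autoregression the design is produced by the unknown functions, so conditions on it are hard to check. They have been verified for stable Gaussian linear processes (Basu and Michailidis, 2015) and for transformed Gaussian variables (Guo and Zhang, 2019). Linear systems can be learnt without mixing (Simchowitz *et al.*, 2018), and Ziemann *et al.* (2022) asked whether this is possible beyond generalized linear models.

In this paper we show that, for smooth summable components, smooth independent innovations and paths of moderate size, lags can be identified at the white noise rate with no further condition on the design. For twice-differentiable components the threshold has order $n^{-4/9}\log^{2/9}(n)$. This is below the error $n^{-2/5}$ with which a single univariate function can be estimated. It is far below the error, roughly $n^{-1/4}$, with which the whole regression function can be estimated under summability, even from independent data (Yuan and Zhou, 2016).

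The reason is that an autoregression supplies its own instruments. The derivative of the log-density of the whole path with respect to one observation is a summable combination of functions of two quantities: that observation and one innovation. Integration by parts against this derivative separates one lag from all the others. We show that the separation holds along the observed path, however slowly the process mixes.

Section 2 describes the model. Section 3 constructs the spline estimator and Section 4 the selection rule. The results are stated in Section 5, and Section 6 discusses implementation and scope. Appendix A contains the proofs.

## 2. The model

We observe $Y_t=(Y_{t1},\dots,Y_{tp})$ for $t=1-2d,\dots,n$. A candidate variable is a pair $j=(k,l)$, consisting of a lag $1\le k\le d$ and a series $1\le l\le p$. Write $X_{tj}=Y_{t-k,l}$ and $X_t=(X_{tj})_j$. The first $d$ vectors are arbitrary fixed initial values, and

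$$Y_{ti}=m_{ti}+\varepsilon_{ti},\qquad m_{ti}=\mu_i(X_t)=\mu_{i0}+\sum_j\mu_{ij}(X_{tj}),\qquad 1-d\le t\le n, \tag{1}$$

where $\mu_{ij}(0)=0$. The $\varepsilon_{ti}$ are independent, and $\varepsilon_{ti}$ has mean 0 and an unknown density $q_i$. Taking $p=1$ gives the usual additive autoregression. Exogenous series that follow equations of the same form are included by taking $p>1$.

Fix an interval $\mathbb C=[z_0,z_1)$ with integer end points, and let $\|\cdot\|$ be the norm of $L_2(\mathbb C)$ for Lebesgue measure. The *strength* of variable $j$ in equation $i$ is

$$\nu_{ij}=\inf_{a\in\mathbb R}\|\mu_{ij}-a\|.$$

We wish to discard all variables of strength 0 and to retain all variables whose strength exceeds a threshold that is as small as possible.

## 3. Additive spline estimation

The procedure uses an integer smoothness index $\beta\ge2$, a degree $D\ge\beta-1$ and an integer $R$ that bounds the size of the model and of the data. Put $B=7R^3$. Let $K_n$, $J_n$ and $L_n$ be the largest powers of 2 that do not exceed

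$$n^{1/(2\beta+1)},\qquad \{n^2/\log(n)\}^{1/(4\beta+1)}\qquad\text{and}\qquad n^{1/4}$$

respectively. Let $\mathcal Z$ be the set of multiples of $2^{-\lceil\log_2n\rceil}$ in $[-2B,2B]$, and put $\chi_z(x)=I(x\ge z)$. The feature vector $w_t=(w_{t\alpha})$ consists of the constant 1 and the linear splines

$$\min\{(X_{tj}-z)_+/(2R),\,1\},\qquad z\in\mathcal Z\cap[-R,R],\quad\text{all } j.$$

We write $\langle g_t\rangle=n^{-1}\sum_{t=1}^ng_t$.

*Step 1: forecasts.* For each $i$, run the exponentiated gradient forecaster of Kivinen and Warmuth (1997). Start from $\Theta_{-d}=0$ and, for $t=1-d,\dots,n$, put

$$\tilde m_{ti}=B\,\frac{\sum_\alpha\sinh(\Theta_{t-1,\alpha})\,w_{t\alpha}}{\sum_\alpha\cosh(\Theta_{t-1,\alpha})},\qquad \Theta_t=\Theta_{t-1}+n^{-1/2}(Y_{ti}-\tilde m_{ti})\,w_t .$$

Let $e_{ti}=Y_{ti}-\tilde m_{ti}$. Let $[y]$ denote $y$ rounded down to a multiple of $1/K_n$. Run the recursion again with every observation replaced by its rounded value. Call the resulting forecasts $\check m_{ti}$, and put $\check e_{ti}=Y_{ti}-\check m_{ti}$.

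*Step 2: instruments.* The instruments are all the products

$$v_t=\chi_z(X_{tj})\,\chi_{z'}(e_{t-k',l'}),$$

where $z,z'\in\mathcal Z$, and $j$ and $(k',l')$ are candidate variables. Let $\hat\theta_i$ solve the linear programme

$$\min_{\|\theta\|_1\le B}\ \max_v\ |\langle v_t(Y_{ti}-\theta\cdot w_t)\rangle|. \tag{2}$$

This is a relative of the Dantzig selector (Candès and Tao, 2007). For linear autoregressions, predictable weights were used by Deshpande *et al.* (2019), and residuals were used as instruments by Dettaa and Wang (2024).

*Step 3: pseudo-responses.* For a pair $(i,j)$, subtract from $Y_{ti}$ all the terms of $\hat\theta_i\cdot w_t$ except those that belong to variable $j$. Call the result $\hat Y_t$. It imitates the unobservable oracle response $Y^\circ_t=\mu_{ij}(X_{tj})+\varepsilon_{ti}$.

For $J$ a power of 2, divide $\mathbb C$ into half-open cells of length $1/J$. Let $\mathbb G_J$ be the space of functions that vanish outside $\mathbb C$ and are polynomials of degree at most $D$ on each cell. For a subspace $\mathbb G\subset\mathbb G_{L_n}$, such as a spline space with dyadic knots, let $\hat\mu^{\mathbb G}_{ij}$ and $\mu^{\circ\mathbb G}_{ij}$ be the least squares fits in $\mathbb G$ of $\hat Y_t$ and of $Y_t^\circ$ on $X_{tj}$, $t=1,\dots,n$.

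## 4. Selection of significant variables

We call the intervals on which $[y]$ is constant *bins*. Choose an orthonormal basis of $\mathbb G_{K_n}$, and call its members *coarse*. Complete it to an orthonormal basis $\{\phi_\alpha\}$ of $\mathbb G_{J_n}$ by *fine* functions, each supported in one bin. For a pair $(i,j)$, let $\bar Y$ be the average of $\hat Y_t$ over those $t$ with $X_{tj}\in\mathbb C$. Define

$$Z_\alpha=\begin{cases}\sum_{t=1}^n\phi_\alpha(X_{tj})(\hat Y_t-\bar Y)&\text{if $\phi_\alpha$ is coarse},\\[2pt] \sum_{t=1}^n\phi_\alpha(X_{tj})\,\check e_{ti}&\text{if $\phi_\alpha$ is fine},\end{cases}$$

and

$$T_{ij}=\sum_\alpha\Big\{Z_\alpha^2-\sum_{t=1}^n\phi_\alpha(X_{tj})^2e_{ti}^2\Big\}.$$

This is a centred $\chi^2$-statistic of the kind used by Ingster (1993). The rounded forecasts are used at fine scales because they cannot adapt to the positions of the observations within their bins.

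The *variable selection rule* for equation $i$, with a constant $\tau$, is

$$\hat s_i=\big\{j:\ T_{ij}>\tau\,n\{J_n\log(n)\}^{1/2}\big\}.$$

## 5. Optimality of the variable selection rule

Fix $M\ge2$ with $\mathbb C\subset[-M,M]$. Below, $\gamma>0$ and $c$ are constants that depend only on $\beta$. Our assumptions are as follows.

(a) Each $\mu_{ij}$ is $\beta$ times continuously differentiable. With $a_{ij}=\max_{1\le r\le\beta}\sup_x|\mu_{ij}^{(r)}(x)|$,

$$|\mu_{i0}|+\sum_ja_{ij}\le R\ \text{ for every } i,\qquad \sum_i\sum_ka_{i,(k,l)}\le R\ \text{ for every } l.$$

(b) Each $q_i$ is positive, the derivatives of $\log(q_i)$ of orders $2,\dots,\beta$ are continuous and bounded in absolute value by $M$, and $E\exp(|\varepsilon_{ti}|/M)\le2$.

(c) $d\le n$, $p\le n^M$ and $\log(n)\le R\le n^\gamma$.

For $p=1$ the second inequality in assumption (a) follows from the first. The assumption is not a contraction condition, and it imposes no decay with the lag. Linear components are allowed. Assumption (b) covers normal and logistic innovations.

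The conclusions hold on the observable event

$$\mathcal A=\Big\{-R\le Y_{ti}<R\ \text{ for all } t,i,\qquad \sum_t|Y_{ti}|\le Mn\ \text{ for all } i\Big\}.$$

For $M$ large enough, $P(\mathcal A)\to1$ if the regression functions and initial values are uniformly bounded and $R\ge\log^2(n)$. The same holds for a fixed stationary ergodic process with finite moments of all orders, if $R$ is a power of $n$.

The assumptions allow the series to remember its starting values throughout the sample. Consider

$$Y_t=\frac4d\sum_{k=1}^d\tanh(Y_{t-k})+\varepsilon_t$$

with standard normal innovations. Since $E\tanh(2+\varepsilon_t)>3/4$, Azuma's inequality shows that a series started from the value 2 keeps $m_t\ge2$ for the whole sample, except with probability $2n\exp(-d/32)$. Started from $-2$, it likewise keeps $m_t\le-2$.

We first bound the cost of not knowing the other components.

**Theorem 1.** Under assumptions (a)–(c) there are $C$ and $n_0$, depending only on $M$, $\beta$ and $D$, with the following property. For $n\ge n_0$, on $\mathcal A$ and outside an event of probability at most $1/n$, there are random constants $c_{ij}$ such that

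$$\|\hat\mu^{\mathbb G}_{ij}-\mu^{\circ\mathbb G}_{ij}-c_{ij}\|\le CR^c\,n^{-1/2}$$

for all $i$ and $j$ and all subspaces $\mathbb G\subset\mathbb G_{L_n}$ that contain the constants on $\mathbb C$.

When $R$ is a power of $\log(n)$, the remainder is parametric up to logarithms, although there may be far more non-zero components than observations. The next theorem is the main result. Its threshold does not involve $R$, $p$ or $d$. Put

$$r_n=\{\log(n)/n^2\}^{\beta/(4\beta+1)}.$$

**Theorem 2.** Under assumptions (a)–(c), let $\tau\ge\tau_0(M,\beta,D)$. There are $C$ and $n_0$, depending only on $M$, $\beta$, $D$ and $\tau$, with the following property. For $n\ge n_0$, on $\mathcal A$ and outside an event of probability at most $1/n$,

$$\{j:\nu_{ij}\ge C(1+a_{ij})r_n\}\subset\hat s_i\subset\{j:\nu_{ij}>0\}\qquad\text{for every } i.$$

In particular, the rule recovers all the lags exactly if every non-zero component reaches the threshold. Components below the threshold, however numerous, neither hide the others nor cause false selections. For comparison, the BIC with $n^{1/5}$ or more knots charges each lag a penalty of order at least $n^{-4/5}\log(n)$, which is polynomially larger than $r_n^2$.

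The order $r_n$, including its logarithmic factor, cannot be improved.

**Theorem 3.** Suppose that assumption (c) holds and that $pd\ge n^{1/M}$. There are a constant $c_1>0$ and families of models that satisfy assumptions (a) and (b), with $P(\mathcal A)\to1$ uniformly, such that the following holds. Each model has standard normal innovations and at most one non-zero component, which satisfies $a_{ij}\le1$ and $\nu_{ij}\ge c_1r_n$. For every selection rule, the largest probability over the family of selecting a wrong set is at least $\frac12-o(1)$.

## 6. Implementation

The method consists of two recursions and one linear programme for each equation, followed by univariate sums. Under assumption (c), the numbers of variables and constraints in programme (2) are polynomial in $n$, and there is no search over subsets of lags. The programme is nevertheless large. We have not optimized $\gamma$, $c$ or $\tau_0$, and we make no claim about small samples.

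The rule needs $\beta$ and valid choices of $R$ and $\tau$. Unlike Huang and Yang (2004), we do not allow conditional heteroscedasticity. Innovations that are dependent across series are also not covered. Nor are random walks and explosive series, for which $\mathcal A$ fails.

## Appendix A: Proofs

### A.1. Conventions and preliminary bounds

We work on $\mathcal A$. Constants $C$ depend only on $M$, $\beta$ and $D$. We write $U\lesssim V$, or $U=O(V)$, if $|U|\le CR^cV$. We write $U\approx V$ if $U-V=O(n^{-1/2})$. Logarithms are absorbed because $R\ge\log(n)$. Only finitely many exponents occur, so $\gamma$ can be chosen to make each bound $O(n^{-a})$, $a>0$, that we meet tend to 0.

We use Bernstein's inequality for martingales (see Freedman (1975)). If $E\{\exp(\lambda\xi_t)\mid\text{past}\}\le\exp(\lambda^2\sigma_t^2)$ for $|\lambda|\le1/h$, then

$$P\Big\{\Big|\sum\xi_t\Big|>2(Vy)^{1/2}+hy,\ \sum\sigma_t^2\le V\Big\}\le2e^{-y}. \tag{3}$$

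This applies to martingale differences bounded by $h$, with $\sigma_t^2$ the conditional variance. It also applies to predictable multiples $h_t$ of centred subexponential variables, with $\sigma_t^2=Ch_t^2$, on the event that $C\max|h_t|\le h$.

We take $y$ to be a large multiple of $\log(n)$ unless stated otherwise. Each probabilistic bound below then fails on $\mathcal A$ with probability at most an arbitrarily large power of $1/n$. Polynomially many bounds are used, and we assume that all of them hold.

Put $\psi_i=-q_i'/q_i$, and drop the subscript for the moment. Assumption (b) gives

$$q(x+v)\ge q(x)\exp\{-\psi(x)v-Mv^2/2\}.$$

Integrating over $v$ yields $q\le C\exp\{-\psi^2/(2M)\}$. Hence $q$ and its first $\beta$ derivatives are bounded by $C$. The moment condition gives a point $|x_0|\le2M$ with $q(x_0)\ge1/(8M)$, and so $|\psi(x_0)|\le C$. It follows that

$$|\psi(x)|\le C(1+|x|),\qquad q(x)\ge\exp\{-C(1+x^2)\},\qquad \int|q'|\le C.$$

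Thus $\psi_i(\varepsilon_{ti})$ is centred and subexponential. On $\mathcal A$, the quantities $m_{ti}$, $\varepsilon_{ti}$ and $\psi_i(\varepsilon_{ti})$ are $O(1)$. By Rosenthal's inequality we may assume that $\sum_t\varepsilon_{ti}^2\le Cn$ for all $i$.

Fix $i$ and $j=(k,l)$. Write $x_t=X_{tj}$, and omit $i$ where possible. Define the random density

$$\pi(x)=\langle q_l(x-m_{t-k,l})\rangle .$$

It and its first $\beta$ derivatives are bounded by $C$, and $\int|\pi'|\le C$. Since $\langle|m_{t-k,l}|\rangle\le C$, at least half of these conditional means lie in $[-2C,2C]$. Therefore $\pi\ge\kappa$ on $\mathbb C$, for a constant $\kappa=\kappa(M)>0$.

Call a function *tame* if it is uniformly within $O(n^{-1/2})$ of a linear combination of the $\chi_z$, $z\in\mathcal Z$, whose coefficients have absolute sum $O(1)$. A product of two tame functions is tame. On $[-2B,2B]$, any function whose supremum and Lipschitz constant are $O(1)$ agrees with a tame function.

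### A.2. The forecasts and the linear programme

For $|x|\le R$,

$$\mu_j(x)=\mu_j(-R)+\mu_j'(-R)(x+R)+\int_{-R}^R(x-z)_+\,\mu_j''(z)\,dz.$$

Rounding $z$ to $\mathcal Z$ changes the right-hand side by at most $2Ra_{ij}/n$. This gives a deterministic $\theta^*$ with $\|\theta^*\|_1\le B$ and $\theta^*\cdot w_t=m_t+O(1/n)$. Put $\Delta_t=(\theta^*-\hat\theta)\cdot w_t$.

**Lemma 1.** With sums over $1-d\le t\le n$,

$$\sum(m_t-\tilde m_t)^2\lesssim n^{1/2},\qquad \sum\{\mu([X_t])-\check m_t\}^2\lesssim n/K_n^2 .$$

Moreover, $\langle v_t\Delta_t\rangle\approx0$ for every instrument, and $\langle\Delta_t^2\rangle\approx0$.

*Proof.* Let $\Phi_t=\log\sum_\alpha2\cosh(\Theta_{t\alpha})$. The features lie in $[0,1]$, so Hoeffding's lemma gives

$$\Phi_t-\Phi_{t-1}\le n^{-1/2}e_t\tilde m_t/B+e_t^2/(2n).$$

Also $\theta^*\cdot\Theta_n\le B\Phi_n$ and $\Phi_{-d}\le C\log(n)$. With $\zeta_t=\theta^*\cdot w_t-\tilde m_t$, we obtain $\sum e_t\zeta_t\le O(n^{1/2})$. Now $e_t=\zeta_t+\varepsilon_t+O(1/n)$, and $\sum\zeta_t\varepsilon_t\lesssim n^{1/2}$ by inequality (3). The first bound follows.

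For the rounded recursion, the same argument has $O(1/K_n)$ in place of $O(1/n)$. It gives $\sum\zeta_t^2\lesssim n^{1/2}+K_n^{-1}\sum|\zeta_t|$, and hence the second bound.

Instruments are predictable and bounded, so the criterion in (2) is $O(n^{-1/2})$ at $\theta^*$, and therefore also at $\hat\theta$. Subtraction gives $\langle v_t\Delta_t\rangle\approx0$. On the data, each feature is a tame function of one variable, and $\chi_{-2B}(e_{t-k',l'})=1$. Thus $\langle w_{t\alpha}\Delta_t\rangle\approx0$ for all $\alpha$. Since $\|\theta^*-\hat\theta\|_1\le2B$, the last claim follows. ∎

### A.3. The score of the path

Hold fixed all observations other than $x=(x_1,\dots,x_n)$. The conditional density of $x$ is proportional to $\exp\{-H(x)\}$, where

$$H=-\sum_{s,i'}\log q_{i'}(Y_{si'}-m_{si'}).$$

Its score is

$$\rho_t=\frac{\partial H}{\partial x_t}=\psi_l(\varepsilon_{t-k,l})-\sum_{i'=1}^p\sum_{k'=1}^d\mu'_{i',(k',l)}(x_t)\,\psi_{i'}(\varepsilon_{t-k+k',i'})\,I(t-k+k'\le n). \tag{4}$$

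Suppose that all observations lie in $[-R-1,R+1]$. The chain rule and assumption (a) give

$$\|\nabla^2H\|_{\rm op}\lesssim1,\qquad \partial^rH/\partial x_t^r\lesssim1\quad(1\le r\le\beta). \tag{5}$$

For the first bound, note that the matrix $(\partial\varepsilon_{si'}/\partial x_t)$ has absolute row and column sums at most $1+R$. The remaining part of the Hessian, $\sum\psi_{i'}(\varepsilon_{si'})\nabla^2\varepsilon_{si'}$, is diagonal with entries $O(1)$.

**Lemma 2.** Uniformly over tame functions $g$,

$$\langle g(x_t)\rangle\approx\int g\pi,\qquad \langle g(x_t)\rho_t\rangle\approx-\int g\pi',\qquad \langle g(x_t)\rho_t\Delta_t\rangle\approx0 .$$

*Proof.* It suffices to take $g=\chi_z$. Given the past of $x_t$, the means of $\chi_z(x_t)$ and $\chi_z(x_t)\psi_l(\varepsilon_{t-k,l})$ are $\int\chi_zq_l(\cdot-m_{t-k,l})$ and $-\int\chi_zq_l'(\cdot-m_{t-k,l})$. Each term of the double sum in (4), multiplied by $\chi_z(x_t)$, forms a martingale difference sequence, whose average is $O(a_{i',(k',l)}n^{-1/2})$. The first two claims follow from inequality (3) and assumption (a).

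For the third claim, treat the terms of (4) separately, regarding the first as the term $k'=0$ with weight 1.

If $k'\ge k$, the innovation occurs at time $t$ or later. The term remains a martingale difference after multiplication by $\chi_z(x_t)w_{t\alpha}$. Apply inequality (3) for each $\alpha$, and use $\|\theta^*-\hat\theta\|_1\le2B$.

If $k'<k$, replace the innovation by the residual $e_{t-(k-k'),i'}$. By lemma 1 and the Cauchy–Schwarz inequality, this costs $O(n^{-1/4}n^{-1/4})$ times the weight $a_{i',(k',l)}$. What then multiplies $\Delta_t$ is the weight times a tame function of $x_t$ times a tame function of a lagged residual. The instrument bound in lemma 1 applies to it.

Summing the weights completes the proof. ∎

If $J\le2L_n$, $\phi\in\mathbb G_J$ and $\|\phi\|=1$, then the suprema of $\phi^2$ over the cells add up to at most $CJ$, and $\phi^2/J$ is tame. Lemma 2 therefore gives

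$$\tfrac12\kappa\|\phi\|^2\le\langle\phi(x_t)^2\rangle\le C\|\phi\|^2,\qquad \phi\in\mathbb G_{2L_n}. \tag{6}$$

The next lemma takes the place of mixing. Its change of variables is familiar from the study of log-gases (Johansson, 1998). Chatterjee (2007) obtained related concentration bounds for conditionally centred sums.

**Lemma 3.** Let $\phi$ be a deterministic function that vanishes outside $\mathbb C$, with $\|\phi\|_\infty\lesssim n^{1/8}$ and $\int|\phi|\lesssim1$. Put $u(x)=\int_{-\infty}^x\phi$. Let $\theta$ be deterministic, with $\|\theta\|_1\lesssim1$ and with no weight on the features of variable $j$. Define

$$W(\phi,\theta)=\sum_{t=1}^n\{\phi(x_t)-u(x_t)\rho_t\}\,\theta\cdot w_t .$$

For $0<\lambda\le n^{-1/4}$ and $y>0$, the bound

$$W(\phi,\theta)\lesssim\lambda Q+y/\lambda,\qquad Q=\sum_t\phi(x_t)^2(\theta\cdot w_t)^2+n\|u\|_\infty^2,$$

fails on $\mathcal A$ with probability at most $2e^{-y}$.

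*Proof.* Condition on the other observations, and define the Lipschitz vector field $V_t(x)=u(x_t)\,\theta\cdot w_t$ on $\mathbb R^n$. Since $\theta\cdot w_t$ does not depend on $x_t$, the diagonal entries of $\nabla V$ are $\phi(x_t)\,\theta\cdot w_t$. Its off-diagonal part has absolute row and column sums $O(\|u\|_\infty)$. Consequently

$$\|\lambda\nabla V\|_{\rm op}\le\tfrac12,\qquad \max_t|\lambda V_t|\le1,\qquad \|\nabla V\|_F^2+|V|^2\lesssim Q,$$

where $\|\cdot\|_F$ is the Frobenius norm. The map $x\mapsto x+\lambda V(x)$ is therefore a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables gives

$$E\big[\exp\{H(x)-H(x+\lambda V)\}\det(I+\lambda\nabla V)\big]=1 .$$

For $\|A\|_{\rm op}\le\frac12$, the power series gives $\log\det(I+A)\ge{\rm tr}(A)-\|A\|_F^2$. Combined with Taylor's formula and (5), this shows that on $\mathcal A$ the integrand is at least $\exp\{\lambda W-O(\lambda^2Q)\}$. Apply Markov's inequality, and repeat the argument with $-\phi$. ∎

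### A.4. Proof of theorem 1

Write $\Delta_t=\delta(x_t)+G_t$, where $\delta$ collects the features of variable $j$. The function $\delta$ is tame, and its supremum and Lipschitz constant are $O(1)$. By the construction of $\theta^*$,

$$\hat Y_t-Y_t^\circ=G_t-\mu_j(-R)+O(1/n). \tag{7}$$

#### A.4.1. Separating one variable from the rest

Put $\Gamma(x)=\int_x^\infty\delta\pi'$. Let $\phi$ be supported in $\mathbb C$, with $\int|\phi|\lesssim1$ and with tame integral $u$. Lemma 2 and Fubini's theorem give

$$\langle u(x_t)\rho_tG_t\rangle\approx\int u\delta\pi'=\int\phi\Gamma,\qquad \langle u(x_t)\rho_t\rangle\approx\int\phi\pi. \tag{8}$$

First let $\phi$ be the indicator of $[z_0,z)$, where $z\in\mathcal Z\cap[z_0,z_1]$. Apply lemma 3 with $\lambda=n^{-1/2}$ to each feature that occurs in $G_t$. By linearity and (8), $\langle\phi(x_t)G_t\rangle\approx\int\phi\Gamma$. On the other hand, lemmas 1 and 2 give

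$$\langle\phi(x_t)G_t\rangle=\langle\phi(x_t)\Delta_t\rangle-\langle\phi(x_t)\delta(x_t)\rangle\approx-\int\phi\delta\pi .$$

Therefore

$$F(z):=\int_{z_0}^z(\Gamma+\delta\pi)\approx0 .$$

This holds on the grid, and hence on all of $[z_0,z_1]$ because the integrand is $O(1)$.

Direct differentiation gives $(\Gamma/\pi)'=(1/\pi)'F'$. The first two derivatives of $1/\pi$ are bounded on $\mathbb C$. With $c_0=\Gamma(z_0)/\pi(z_0)=O(1)$, integration by parts now yields

$$\Gamma\approx c_0\pi\quad\text{uniformly on }\mathbb C. \tag{9}$$

By (8) and (9), for every $\phi$ as in (8),

$$\langle u(x_t)\rho_t(G_t-c_0)\rangle\approx0. \tag{10}$$

Also $\int_{z_0}^z(\delta+c_0)\pi\approx F(z)\approx0$. A further integration by parts gives $\int_{\mathbb C}(\delta+c_0)^2\pi\approx0$. Since $G_t-c_0=\Delta_t-\{\delta(x_t)+c_0\}$, lemmas 1 and 2 imply that

$$\sum_{t:\,x_t\in\mathbb C}(G_t-c_0)^2\lesssim n^{1/2}. \tag{11}$$

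#### A.4.2. A bound that does not grow with the number of knots

Let $\theta$ be the random coefficient vector of $G_t-c_0$, and let $B'=O(1)$ be a deterministic bound on $\|\theta\|_1$. We claim that

$$W(\phi,\theta)\lesssim n^{1/2}\|\phi\|,\qquad\phi\in\mathbb G_{L_n}. \tag{12}$$

For $J=1,2,4,\dots,L_n$, let $\mathbb H_J$ consist of the members of $\mathbb G_{2J}$ that integrate to 0 over each cell of length $1/J$. Taking successive cell averages splits any $\phi\in\mathbb G_{L_n}$ into orthogonal pieces, one in $\mathbb G_1$ and one in each $\mathbb H_J$. There are at most $C\log(n)$ pieces, so it suffices to treat one of these spaces. We count $\mathbb G_1$ as a case with $J=1$.

The space has dimension at most $CJ$. The members of its unit ball satisfy $\|\phi\|_\infty\le CJ^{1/2}$ and $\|u\|_\infty\le CJ^{-1/2}$. Take a $\frac12$-net of this ball with at most $5^{CJ}$ elements.

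Consider all averages $\theta'$ of $J$ vectors, each of which is $\pm B'$ times the co-ordinate vector of a feature not belonging to $j$. There are at most $n^{CJ}$ such averages. Apply lemma 3 to every pair $(\phi,\theta')$, with $\lambda=Jn^{-1/2}$ and $y=CJ\log(n)$. A union bound gives, for all pairs,

$$W(\phi,\theta')\lesssim Jn^{-1/2}\sum_t\phi(x_t)^2(\theta'\cdot w_t)^2+n^{1/2}.$$

We now use Maurey's sampling argument (Pisier, 1981). With the data fixed, draw the $J$ vectors independently, each with mean $\theta$. The mean of $W(\phi,\theta')$ is $W(\phi,\theta)$. The mean of $(\theta'\cdot w_t)^2$ is at most $(G_t-c_0)^2+B'^2/J$. By (6) and (11),

$$W(\phi,\theta)\lesssim Jn^{-1/2}\big(Jn^{1/2}+n/J\big)+n^{1/2}\lesssim n^{1/2},$$

because $J\le n^{1/4}$. Linearity in $\phi$ extends this from the net to the ball, which proves (12).

The integral $u$ of a unit vector of $\mathbb G_{L_n}$ is tame, so (10) applies to it. Put $c_{ij}=c_0-\mu_j(-R)$ and $\xi_t=\hat Y_t-Y_t^\circ-c_{ij}$. Combining (7), (10) and (12), we obtain

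$$\langle\phi(x_t)\xi_t\rangle\lesssim n^{-1/2}\|\phi\|,\qquad\phi\in\mathbb G_{L_n}. \tag{13}$$

Finally, take $\phi=\hat\mu^{\mathbb G}_{ij}-\mu^{\circ\mathbb G}_{ij}-c_{ij}$ on $\mathbb C$. The normal equations give $\langle\phi(x_t)^2\rangle=\langle\phi(x_t)\xi_t\rangle$. The theorem follows from (6) and (13). ∎

### A.5. Two lemmas for the selection statistic

From now on $J=J_n$ and $K=K_n$. For large $n$ we have $J\le\min(K^{3/2},L_n)$, and $K/J$ is bounded by a negative power of $n$.

Put $\varrho_{j'}(x)=\mu_{j'}(x)-\mu_{j'}([x])$, so that $|\varrho_{j'}|\le a_{ij'}/K$. Then

$$\check e_t=\varepsilon_t+\varrho_j(x_t)+N_t,\qquad N_t=\{\mu([X_t])-\check m_t\}+\sum_{j'\ne j}\varrho_{j'}(X_{tj'}). \tag{14}$$

**Lemma 4.** $\displaystyle\sum_{\phi_\alpha\ {\rm fine}}\Big\{\sum_t\phi_\alpha(x_t)N_t\Big\}^2\lesssim nJ/K^2$.

*Proof.* Condition on all the rounded observations, which we may assume lie in $[-R,R)$, and on all the observations other than $x$. Then $x$ has density proportional to $\exp(-H)$ on a product of bins. By (5), the density of $x_t$ given the other co-ordinates is $O(K)$ on its bin, and so are its first $\beta$ derivatives.

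Let $\phi$ be a fine function supported in the bin $I$. It is orthogonal to the polynomials of degree less than $\beta$, and $\int|\phi|\le K^{-1/2}$. Given the other co-ordinates, $\phi(x_t)$ therefore has mean $O(K^{1/2-\beta})$ and second moment $O(K)$. It vanishes unless $x_t\in I$, and it is bounded by $CJ^{1/2}$.

Let $h_t$ be either $\mu([X_t])-\check m_t$, or $\varrho_{j'}(X_{tj'})/a_{ij'}$ for one $j'\ne j$ with $a_{ij'}>0$. In both cases

$$|h_t|\le\bar h_t:=|\mu([X_t])-\check m_t|+1/K,$$

and $\bar h_t$ is fixed by the conditioning. Each $h_t$ is either fixed or a function of $x_{t+s}$, for a single offset $s\ne0$. Hence $h_t$ is predictable if the $x_t$ are revealed in increasing order when $s<0$, and in decreasing order when $s>0$. The two moment bounds remain valid for this filtration by the tower property. Inequality (3) gives

$$\sum_t\phi(x_t)h_t\lesssim K^{1/2-\beta}\sum_{x_t\in I}\bar h_t+\Big(K\sum_{x_t\in I}\bar h_t^2\Big)^{1/2}+J^{1/2}.$$

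By (6), the bin contains at most $Cn/K\le CK^{2\beta}$ of the $x_t$. The Cauchy–Schwarz inequality then bounds the first term by a multiple of the second. Since $\sum_{j'}a_{ij'}\le R$, the same bound holds with $N_t$ in place of $h_t$.

There are at most $CJ/K$ fine functions in each bin. Squaring and summing gives $O(J\sum_t\bar h_t^2+J^2)$, which is $O(nJ/K^2)$ by lemma 1. ∎

Let $S_t$ be the vector with entries $\sum_{s=1}^t\phi_\alpha(x_s)\varepsilon_s$, and write $|\cdot|$ for the Euclidean norm. Put $b_t=\sum_\alpha\phi_\alpha(x_t)^2\le CJ$ and $U_t=|S_t|^2-\sum_{s=1}^tb_s\varepsilon_s^2$.

**Lemma 5.** $|S_n|^2\le CnJ$ and $|U_n|\le Cn\{J\log(n)\}^{1/2}$.

*Proof.* Neither quantity depends on the orthonormal basis, so choose one whose members are each supported in a cell of length $1/J$. Split $\{1,\dots,n\}$ into $\ell=\lceil\log(n)\rceil$ nearly equal blocks.

Given its past, $x_t$ falls in a given cell with probability at most $C/J$. By inequality (3), each cell is visited at most $Cn/(J\ell)$ times in each block. A second application shows that each entry of $S_t$ varies by at most $Cn^{1/2}$ within a block.

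We have $U_t=2\sum_{s\le t}h_s\varepsilon_s$, where $h_s=\sum_\alpha\phi_\alpha(x_s)S_{s-1,\alpha}$ is predictable and $h_s\lesssim(nJ)^{1/2}$. Thus $U_t\lesssim nJ^{1/2}$. It follows that, for all $t$,

$$|S_t|^2\le CJ\sum_s\varepsilon_s^2+|U_t|\le CnJ .$$

If $s$ lies in the block that starts after time $t_0$, then

$$h_s^2\le CJ\Big(n+\sum_\alpha S_{t_0,\alpha}^2\Big),$$

where the sum is over the basis functions of the cell that contains $x_s$. The bound on visits shows that the sum of $h_s^2$ over the block is at most $C(n/\ell)(nJ+|S_{t_0}|^2)$. Therefore $\sum_sh_s^2\le Cn^2J$, and inequality (3) gives the stated bound on $U_n$. ∎

### A.6. Proof of theorem 2

On $\mathbb C$, put $f=\mu_j+c_{ij}-\bar Y$, so that $\hat Y_t-\bar Y=f(x_t)+\varepsilon_t+\xi_t$. Let $\vartheta_\alpha=\int\phi_\alpha f\pi$, and define $\eta$ by

$$Z=S_n+n\vartheta+\eta.$$

#### A.6.1. The remainder

On $\mathbb C$, write $f=\{\mu_j-\mu_j(z_0)\}+f(z_0)$. The first part is deterministic, the second is constant, and both are bounded by $2\sup_{\mathbb C}|f|$. For each coarse function, inequality (3) therefore gives

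$$\sum_t\phi_\alpha(x_t)f(x_t)-n\vartheta_\alpha\lesssim n^{1/2}\sup_{\mathbb C}|f|.$$

Averaging over a bin shows that $\sup_{\mathbb C}|f|\lesssim K^{1/2}\|f\|+1/K$. Together with (13), this gives

$$|\eta_{\rm coarse}|\lesssim n^{1/2}(1+K\|f\|).$$

For the fine functions, use (14) and lemma 4. By inequality (3),

$$\sum_t\phi_\alpha(x_t)\varrho_j(x_t)=n\int\phi_\alpha\varrho_j\pi+O(n^{1/2}/K).$$

On $\mathbb C$ we have $\varrho_j(x)=f(x)-f([x])$. On each bin, $\pi$ is within $CK^{-\beta}$ of a polynomial of degree less than $\beta$. Hence the fine coefficients of $f([x])\pi(x)$ have norm $O\{K^{-\beta}(\|f\|+1/K)\}$. Since $nK^{-\beta-1}\le C(nJ)^{1/2}/K$, we obtain

$$|\eta_{\rm fine}|\lesssim(nJ)^{1/2}/K+nK^{-\beta}\|f\|.$$

The coarse part of $S_n$ has norm $O\{(nK)^{1/2}\}$ by (3) and (6), and lemma 5 bounds the rest. Consequently

$$|\eta|\lesssim n^{1/2}+n\|f\|/K,\qquad S_n\cdot\eta\lesssim nK^{1/2}+n^{3/2}\|f\|. \tag{15}$$

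It remains to bound $S_n\cdot\vartheta$, in which $\vartheta$ is random. Let $g$ be deterministic, with projection $\Pi g$ on $\mathbb G_J$ in $L_2(\mathbb C)$. By (3) and (6),

$$\sum_t(\Pi g)(x_t)\varepsilon_t\lesssim n^{1/2}\|g\|.$$

Apply this to $g=q_l(\cdot-z)$ and $g=\mu^0q_l(\cdot-z)$ for all $z\in\mathcal Z$, where $\mu^0$ is $\mu_j$ minus its Lebesgue average over $\mathbb C$. The function $f$ is the orthogonal sum of $\mu^0$ and a constant. The density $\pi$ is uniformly within $C/n$ of a convex combination of the $q_l(\cdot-z)$. Hence $S_n\cdot\vartheta\lesssim n^{1/2}\|f\|$.

Finally, $e_t-\varepsilon_t=m_t-\tilde m_t$ is predictable, so lemma 1 and inequality (3) give $\sum_tb_t(e_t^2-\varepsilon_t^2)\lesssim Jn^{1/2}$. Collecting terms,

$$T_{ij}=U_n+|n\vartheta+\eta|^2+O\big(nK^{1/2}+n^{3/2}\|f\|\big). \tag{16}$$

#### A.6.2. Overfitting

Suppose that $\nu_{ij}=0$. Then $f$ is constant, and equals minus the average of $\varepsilon_t+\xi_t$ over those $t$ with $x_t\in\mathbb C$. By (3), (6) and (13), $\|f\|\lesssim n^{-1/2}$. Now (15) and (16) give $T_{ij}=U_n+O(nK^{1/2})$. The last term is $o(nJ^{1/2})$. By lemma 5, $j\notin\hat s_i$ once $\tau_0$ is large enough.

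#### A.6.3. Underfitting

Suppose that $\nu_{ij}\ge C'(1+a_{ij})r_n$, so that $\|f\|$ is at least as large. On $\mathbb C$, the $\beta$th derivative of $f\pi$ is bounded by $C(a_{ij}+\|f\|)$. Taylor approximation on each cell gives

$$|\vartheta|\ge\kappa\|f\|-CJ^{-\beta}(a_{ij}+\|f\|).$$

Both $J^{-2\beta}$ and $\{J\log(n)\}^{1/2}/n$ lie between constant multiples of $r_n^2$. In particular, $n^{-1/2}/r_n$ is bounded by a negative power of $n$. For $C'$ and $n$ large, (15) therefore gives $|n\vartheta+\eta|\ge\kappa n\|f\|/2$. Equation (16) and lemma 5 then give

$$T_{ij}\ge\kappa^2n^2\|f\|^2/5-Cn\{J\log(n)\}^{1/2}.$$

This exceeds $\tau n\{J\log(n)\}^{1/2}$ if $C'$ is large enough, and so $j\in\hat s_i$. ∎

### A.7. Proof of theorem 3

We adapt the mixture argument of Ingster (1993). Take zero initial values and standard normal innovations, with density $q$. Under $P_0$ all the regression functions vanish.

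Fix a smooth function $\omega\not\equiv0$ supported in $(0,1)$, with $\int\omega=0$ and with derivatives of orders $0,\dots,\beta$ bounded by 1. Let $z_I$ be the left end point of the cell $I$ of length $1/J$. For signs $\sigma=(\sigma_I)$ and a small constant $a\in(0,1]$, put

$$f_\sigma(x)=h\sum_I\sigma_I\,\omega\{J(x-z_I)\},\qquad h=aJ^{-\beta}.$$

Under $P_{j\sigma}$ the only non-zero component is $\mu_{1j}=f_\sigma$. It has $a_{1j}\le1$, and its strength is at least a fixed multiple of $ar_n$. Normal tail bounds show that $P(\mathcal A)\to1$ uniformly over these models.

Let $\Lambda_{j\sigma}=dP_{j\sigma}/dP_0$. Completing the square gives

$$E_0(\Lambda_{j\sigma}\Lambda_{j'\sigma'})=E'\exp\Big\{\sum_tf_\sigma(X_{tj})f_{\sigma'}(X_{tj'})\Big\},$$

where $E'$ refers to the model with $m_{t1}=f_\sigma(X_{tj})+f_{\sigma'}(X_{tj'})$. In this model all conditional means are at most $2h$ in absolute value.

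Reveal the observations in order of time, and then of series. Attach each summand to the later of its two observations. Distinct summands are attached to distinct observations. Summands that involve an initial value vanish, and there are at most $2n$ others, each bounded by $h^2$.

If $j\ne j'$, the conditional mean of a summand is at most $Ch^2/J$ in absolute value, because $\int\omega=0$. If $j=j'$, it is within $Ch^3$ of

$$h^2\sum_I\sigma_I\sigma_I'\,\omega_I,\qquad \omega_I=\int\omega\{J(x-z_I)\}^2q(x)\,dx\le1/J .$$

Apply Hoeffding's lemma to the summands in turn, and note that $nh^2/J\to0$ and $nh^3\to0$. Let $\bar\Lambda$ be the average of $\Lambda_{j\sigma}$ over all $j$ and $\sigma$. Using $\cosh(y)\le\exp(y^2/2)$, we obtain

$$E_0\bar\Lambda^2\le\{1+o(1)\}\Big\{1+\frac{\exp(Cn^2h^4/J)}{pd}\Big\}\le\{1+o(1)\}\big(1+n^{Ca^4-1/M}\big).$$

For small $a$ this tends to 1. The mixture of the $P_{j\sigma}$ therefore approaches $P_0$ in total variation. A correct rule returns the empty set under $P_0$ and a non-empty set under every $P_{j\sigma}$. Its error probabilities under $P_0$ and under the mixture thus add up to at least $1-o(1)$. ∎
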